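# Learning the Posterior Predictive In Context Follows a Broken Power Law

Claude

*Autonomous unpublished manuscript*

## Abstract

An in-context generator should reproduce the uncertainty that $n$ demonstrations leave about the task. For low-dimensional task families this uncertainty has size at most about $n^{-1/2}$, so a guarantee captures it only at finer accuracy. We determine how much pretraining such accuracy requires. For Hölder densities indexed by a latent task, with the family and the prior unknown, we find the minimax error of learning the posterior predictive from $N$ episodes, up to logarithms, throughout the range where that error is below $n^{-1/2}$. In general the answer is not a single power law. It has finitely many explicit phases, and their number grows without bound with the smoothness. The hard instances of successive phases encode the unknown in interactions among more and more demonstrations. A Diffusion Transformer (DiT) selected by denoising on all prefixes of each episode attains the rate in every phase.

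## 1 Introduction

Fu et al. (2026) formulate in-context generation as sampling from the posterior-predictive distribution given $n$ demonstrations. They split the generation error into task uncertainty and the error of learning this distribution from $N$ pretraining episodes. They settle the first term, whose worst-case order is $\sqrt{\log n/n}$. For the second they show that polynomially many episodes suffice, with $N=\widetilde O(n^6)$ in their simplest example, and give no lower bound.

The second term decides whether a generator has learned the uncertainty. By their theorem, a generator that commits to one task drawn from the posterior is already within $O(\sqrt{\log n/n})$ of the posterior predictive. Averaging over plausible tasks differs from such commitment only at finer accuracy. At that accuracy the relevant tasks are too close for any one episode to tell apart, so pretraining cannot proceed by clustering episodes.

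We determine the cost of pretraining in this regime, under the same assumptions.

- **The scaling law is a broken power law.** We prove upper and lower bounds that match up to logarithms, jointly in $n$ and $N$. In the example above, accuracy $\varepsilon\le n^{-1/2}$ takes $n^{-1/2}\varepsilon^{-3}$ episodes. This is $n$ at the scale where the earlier bound was $n^6$. Smoother families have several phases.
- **The phases come from interactions among demonstrations.** The hardest families branch repeatedly below the resolution of the prompt. After $k$ branchings, the unknown enters the prediction through a polynomial of degree $k$ in the demonstrations.
- **Denoising attains the law.** A DiT chosen by denoising every example from its predecessors is optimal at the full prompt length.

Section 2 gives the setting, Section 3 states and explains the results, and Section 4 discusses their scope. The proofs are in Appendices A–E.

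### 1.1 Related Work

*(A) Pretraining rates.* Besides Fu et al. (2026), the closest work is Wakayama and Suzuki (2026). They bound the gap to the Bayes predictor in regression, averaged over prefix lengths, under a Hölder condition on that predictor. We borrow their all-prefix training. Seo and Kim (2026) prove lower bounds in the context length that hold for any amount of pretraining. Zhang (2026) gives a lower bound in the number of episodes for a specific episode-regression experiment. The preprint *Understanding Tabular Foundation Model via Operator Learning* derives minimax rates for conditional density estimation when tasks share a basis. We know of no earlier sharp rate for the posterior predictive in the present model.

*(B) Mixtures and empirical Bayes.* Learning a posterior predictive is an empirical Bayes problem with a function-valued parameter. For scalar parameters, regret is nearly parametric (Polyanskiy and Wu, 2021; Cannella et al., 2026). Appendix C is an analogue, for mixtures of i.i.d. sequences, of the Gaussian regret–Hellinger inequalities of Jiang and Zhang (2009) and Chen and Wu (2026). It shares their idea of controlling a first derivative through higher derivatives or low-degree approximation.

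Our entropy bound combines moment tensors (Doss et al., 2023), Maurey's sampling argument (Pisier, 1981), and chaining as used for convex hulls (Ball and Pajor, 1990). The passage from entropy to risk follows Barron and Cover (1991) and Yang and Barron (1999).

## 2 In-Context Generation Setup and Diffusion Transformer

### 2.1 Data-generating process

A model $\mathcal M=(\{g_\theta\},\Pi)$ consists of densities $g_\theta$ on $[0,1]^d$ and a prior $\Pi$. An **episode** draws $\Theta\sim\Pi$ and then examples $U_1,\dots,U_{n+1}$ i.i.d. from $g_\Theta$. There are two prompt formats.

- In **sample-only prompts**, the prompt is $H_n=U_{1:n}$ and the target is $Z_\star=U_{n+1}$.
- In **input–output prompts**, $U_i=(X_i,Z_i)$ and $d=d_x+d_z$. The prompt is $H_n=(U_{1:n},X_{n+1})$ and the target is $Z_\star=Z_{n+1}$.

The learner sees $N$ independent episodes without their task labels, and does not know $\mathcal M$. All results hold for both formats.

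### 2.2 Posterior-predictive risk

Let $P(\cdot\mid H_n)$ be the law of $Z_\star$ given $H_n$. A generator is a probability kernel $\widehat P(\cdot\mid H_n)$. Its loss on a fresh prompt and the minimax risk are

$$
\mathcal L_{\mathcal M}(\widehat P)=\mathbb E\,\mathrm{TV}\big(\widehat P(\cdot\mid H_n),P(\cdot\mid H_n)\big),
\qquad
\mathcal R^{\rm pp}_{n,N}=\inf_{\widehat P}\sup_{\mathcal M\in\mathfrak M_{\rm lat}}\mathbb E_{\rm train}\,\mathcal L_{\mathcal M}(\widehat P).
$$

The infimum is over all learning rules. The class $\mathfrak M_{\rm lat}$ is defined in Section 3.

### 2.3 DiT training on all prefixes

We use the four-block DiT and the randomized reverse sampler of Fu et al. (2026). Put $\sigma_t^2=1-e^{-2t}$ and $A_{t_0,T}=\int_{t_0}^T\sigma_t^{-2}dt$. Their denoising loss uses one target per episode. We apply it at every position:

$$
\widehat{\mathcal L}(s)=\frac{A_{t_0,T}}{N(n+1)}\sum_{e=1}^N\sum_{i=1}^{n+1}
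\Big\|\sigma_t\,s\big(e^{-t}U^{(e)}_i+\sigma_t\xi,\ t,\ U^{(e)}_{1:i-1}\big)-\mathrm{clip}(-\xi)\Big\|_2^2. \tag{1}
$$

Each summand has its own standard Gaussian $\xi$ and its own time $t$, drawn with density $(A_{t_0,T}\sigma_t^2)^{-1}$ on $[t_0,T]$. The map $\mathrm{clip}$ is their radial label clipping. Appendix D.2 gives the details.

## 3 Theoretical Guarantees

**Task-family assumptions.** Let $\mathcal F$ be the set of densities on $[0,1]^d$ that are at least $\underline p$ and have $\beta$-Hölder norm at most $L_\beta$. We use the nondegenerate class of Fu et al. (2026).

**Assumption 3.1 (Smooth latent tasks).** Fix $\beta>0$, $L_\beta>1$, $\underline p\in(0,1)$, $d_\theta\in\mathbb N$, $\beta_\theta\in(0,1]$ and $H_\theta>0$. The prior is any Borel law on $\mathcal T=[0,1]^{d_\theta}$. For all $\theta,\theta'\in\mathcal T$,

$$
g_\theta\in\mathcal F,\qquad \|g_\theta-g_{\theta'}\|_\infty\le H_\theta\|\theta-\theta'\|_2^{\beta_\theta}.
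$$

Let $\mathfrak M_{\rm lat}$ be the class of these models.

### 3.1 The minimax pretraining rate

Define

$$
r=\frac d\beta,\qquad D=\frac{d_\theta}{\beta_\theta},\qquad \alpha=\Big(1-\frac rD\Big)_+,\qquad k_*=\#\{k\ge1:\alpha^k>r/2\}.
$$

With the convention $0^0=1$, put

$$
A_k=\frac D2+\sum_{j=0}^{k-1}\alpha^j,\qquad
\nu_k=\frac{D+r}{1+A_k},\qquad
\gamma=\frac{D+rk_*}{2}-\frac{Dr}{4}\big(\alpha^{-k_*}-1\big).
$$

The effective number of unknowns at accuracy $\varepsilon\le n^{-1/2}$ is

$$
\Phi_n(\varepsilon)=\min\Big\{\min_{1\le k\le k_*}\big(n^{(2k+D)/4}/\varepsilon\big)^{\nu_k},\ \ n^\gamma\varepsilon^{-r}\Big\}. \tag{2}
$$

Let $\varepsilon_{n,N}$ solve $Nn\varepsilon^2=\Phi_n(\varepsilon)$. It is at most $n^{-1/2}$ exactly when $N\ge n^{(D+r)/2}$.

**Theorem 3.1 (Sharp scaling law).** *Under Assumption 3.1, there are $c,C>0$, depending only on the class parameters, such that for all $n\ge2$ and $N\ge n^{(D+r)/2}$,*

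$$
\frac{c\,\varepsilon_{n,N}}{\log^C(enN)}\ \le\ \mathcal R^{\rm pp}_{n,N}\ \le\ C\log^C(enN)\,\varepsilon_{n,N}.
$$

Ignoring logarithms, accuracy $\varepsilon$ therefore takes $\Phi_n(\varepsilon)/(n\varepsilon^2)$ episodes. Every term of (2) is the minimum on some interval (Lemma A.1), so there are exactly $k_*+1$ phases. There is more than one phase precisely when

$$
\frac\beta d>\frac12+\frac{\beta_\theta}{d_\theta}.
$$

For fixed $D$, we have $k_*\sim(D/r)\log(2/r)$ as $r\to0$.

| Class, with $\beta_\theta=1$ | Accuracy | Episodes needed |
|---|---|---|
| $d=d_\theta=\beta=1$ | $\varepsilon\le n^{-1/2}$ | $n^{-1/2}\varepsilon^{-3}$ |
| $d=d_\theta=2,\ \beta=3$ | $n^{-5/4}\le\varepsilon\le n^{-1/2}$ | $n^{-1/9}\varepsilon^{-26/9}$ |
| | $n^{-21/8}\le\varepsilon\le n^{-5/4}$ | $n^{1/11}\varepsilon^{-30/11}$ |
| | $\varepsilon\le n^{-21/8}$ | $n^{1/4}\varepsilon^{-8/3}$ |

### 3.2 Interactions among demonstrations create the phases

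**Branching below the resolution of the prompt.** At resolution $\delta$, a family can contain $\delta^{-D}$ tasks, and spatial smoothness allows $\delta^{-r}$ orthogonal directions. Since $(\delta^\alpha)^{-D}\delta^{-r}=\delta^{-D}$ when $D>r$, every task at resolution $\delta^\alpha$ can split along all these directions. Iterating gives a tree with resolutions $\delta,\delta^\alpha,\delta^{\alpha^2},\dots$

Suppose $k$ of these resolutions lie below $n^{-1/2}$. Give each leaf an unknown perturbation of amplitude $\rho\le\delta$, which carries $\rho^{-r}$ coefficients. A prompt has weak evidence about each of the $k$ branchings, and the perturbations enter the prediction through products of this evidence. Their effect is $\rho\lambda_k(\delta)$, where

$$
\lambda_k(\delta)=(\sqrt n\,\delta)^{D/2}\prod_{j=0}^{k-1}\sqrt n\,\delta^{\alpha^j}=n^{(2k+D)/4}\delta^{A_k}. \tag{3}
$$

Thus $\delta^{-D}\rho^{-r}$ unknowns matter at accuracy $\rho\lambda_k(\delta)$. At fixed accuracy, refining the tree increases this count only while $\alpha^k>r/2$. This condition defines $k_*$.

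**No family is harder.** Appendix B expands an arbitrary episode distribution into tensor products of increments between resolutions. Each term can be described by its coordinates or by a small sample of tasks. The cheaper description always has length at most $\Phi_n(\varepsilon)$, up to logarithms.

### 3.3 The optimal rate with a pretrained DiT

**Theorem 3.2 (Optimality of all-prefix denoising; informal version of Theorem D.2).** *For $n\ge2$ and $N\ge n^{(D+r)/2}$, there is a finite class of DiTs, each of size polynomial in $nN$, with the following property. The minimizer of (1) over this class, sampled with $\widetilde O(\varepsilon_{n,N}^{-2})$ reverse steps, has expected loss $\widetilde O(\varepsilon_{n,N})$ uniformly over $\mathfrak M_{\rm lat}$.*

**The last position carries only its share of the error.** Training on all prefixes controls the error summed over positions, while the risk concerns position $n+1$ alone. Appendix C shows that a posterior probability is close to a function of polylogarithmic degree in the examples. By symmetry, one example then accounts for only a $\widetilde O(1/n)$ fraction of its variance. This gives the factor $n$ in the equation $Nn\varepsilon^2=\Phi_n(\varepsilon)$.

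## 4 Conclusion and Discussion

We determined, up to logarithms, the pretraining cost of posterior-predictive generation at every accuracy finer than $n^{-1/2}$.

**Neither tokens nor episodes measure the sample size.** In the last phase the rate is $(Nn^{1-\gamma})^{-\beta/(2\beta+d)}$. An episode is thus worth $n^{1-\gamma}$ observations in ordinary density estimation. Longer episodes supply more data but also make the target more complex. In the second example above, they help in the first phase and hurt in the later ones.

**The guarantees are statistical.** The hard families depend on $(n,N)$, and a fixed family may be easier. The class in Theorem 3.2 is exponentially large, and we give no efficient way to search it. We do not claim the rate for minimization over all weights of the architecture. The exact logarithmic factors also remain open.

## References

- K. Ball and A. Pajor (1990). The entropy of convex bodies with "few" extreme points. In *Geometry of Banach Spaces*.
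- A. Barron and T. Cover (1991). Minimum complexity density estimation. *IEEE Trans. Inform. Theory* 37.
- N. Cannella, A. Teh, Y. Han and Y. Polyanskiy (2026). Universal priors: solving empirical Bayes via Bayesian inference and pretraining. arXiv:2602.15136.
- J. Chen and Y. Wu (2026). Sharp regret-Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.
- N. Doss, Y. Wu, P. Yang and H. Zhou (2023). Optimal estimation of high-dimensional Gaussian location mixtures. *Ann. Statist.* 51.
- B. Efron and C. Stein (1981). The jackknife estimate of variance. *Ann. Statist.* 9.
- G. Fu, T. Wakayama, R. Kawata, A. Nitanda, W. S. Lee and T. Suzuki (2026). Diffusion Transformers are provably optimal in-context generators. arXiv:2610.05333.
- W. Jiang and C.-H. Zhang (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.* 37.
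- A. Kolmogorov and V. Tikhomirov (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14.
- G. Pisier (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.
- Y. Polyanskiy and Y. Wu (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.
- J. Seo and J. Kim (2026). Nonparametric in-context learning under growing geometric complexity. arXiv:2609.31458.
- *Understanding Tabular Foundation Model via Operator Learning*. arXiv:2612.44279.
- T. Wakayama and T. Suzuki (2026). In-context learning is provably Bayesian inference. *ICML*; arXiv:2510.10981.
- Y. Yang and A. Barron (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27.
- Z. Zhang (2026). Learning to fluctuate: statistical foundations for causal tabular pretraining. arXiv:2609.26290.

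## Appendix A. Conventions and Reductions

Put $m=n+1$ and $\ell=\log(enN)$. Constants $c,C$, and those hidden in $\lesssim$, depend only on the class parameters. We write $a\lessapprox b$ for $a\le C\ell^Cb$.

Let $\mathsf h^2(P,Q)=\int(\sqrt P-\sqrt Q)^2$. On the convex set $\mathcal F$, each of $\mathrm{KL}$, $\chi^2$ and $\mathsf h^2$ is comparable to the squared $L^2$ distance.

### A.1 The phases

For $k=0$, and for every $k$ when $\alpha>0$, summing the geometric series gives

$$
D/r-A_k=(D/r)(\alpha^k-r/2). \tag{4}
$$

For $0\le k\le k_*$, put $\delta^{(k)}=n^{-1/(2\alpha^k)}$ and $\varepsilon^{(k)}=\delta^{(k)}\lambda_k(\delta^{(k)})$. In particular, $\varepsilon^{(0)}=n^{-1/2}$.

**Lemma A.1.** *For every $\varepsilon\le n^{-1/2}$ there are $k\le k_*$ and $0<\rho\le\delta$ such that*

$$
\rho\lambda_k(\delta)=\varepsilon,\qquad \delta^{-D}\rho^{-r}=\Phi_n(\varepsilon).
$$

*Here $\delta=n^{-1/2}$ if $k=0$, and $\delta^{(k)}\le\delta\le\delta^{(k-1)}$ otherwise. Moreover, $\Phi_n(n^{-1/2})=n^{(D+r)/2}$, and $\Phi_n(\varepsilon/\Gamma)\ge\Gamma^r\Phi_n(\varepsilon)$ for $\Gamma\ge1$.*

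*Proof.* By (3), $\lambda_k(\delta^{(k-1)})=\lambda_{k-1}(\delta^{(k-1)})$. So if $\varepsilon^{(k)}\le\varepsilon\le\varepsilon^{(k-1)}$, we can solve $\delta\lambda_k(\delta)=\varepsilon$ in the stated interval. With $\rho=\delta$, the quantity $\delta^{-D}\rho^{-r}$ is the $k$th term of (2).

If $\varepsilon\le\varepsilon^{(k_*)}$, take $k=k_*$, $\delta=\delta^{(k_*)}$ and $\rho=\varepsilon/\lambda_k(\delta)$. Then (4) gives $\delta^{-D}\rho^{-r}=n^\gamma\varepsilon^{-r}$.

We have defined $\log(\delta^{-D}\rho^{-r})$ as a continuous piecewise linear function of $\log(1/\varepsilon)$. By (4), its slopes satisfy $\nu_1>\dots>\nu_{k_*}>r$. It is therefore concave and equals the minimum of its pieces. All claims follow. ∎

When $N\ge n^{(D+r)/2}$, it follows that $N^{-1/2}\le\sqrt n\,\varepsilon_{n,N}\le1$.

### A.2 Complete examples and finite priors

We denote a model by the density $P$ of its episode $U_{1:m}$. We write $p(\cdot\mid\mathbf u)\in\mathcal F$ for its predictive density of the next complete example after a prefix $\mathbf u$.

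For any two laws of a pair $(V,W)$, the triangle inequality through $P_VQ_{W\mid V}$ gives

$$
\mathbb E_P\,\mathrm{TV}(P_{W\mid V},Q_{W\mid V})\le2\,\mathrm{TV}(P,Q). \tag{5}
$$

Applying this to $(X_{n+1},Z_{n+1})$ given $U_{1:n}$ shows that, in either prompt format, the posterior predictive of a model $Q$ has loss at most $2\Delta(P,Q)$, where

$$
\Delta(P,Q)=\mathbb E_P\,\mathrm{TV}\big(p(\cdot\mid U_{1:n}),q(\cdot\mid U_{1:n})\big).
$$

Let $\zeta=c_\zeta e^{-3\ell}$ for a small constant $c_\zeta\le1$. Fix a regular grid of $J\le e^{C\ell}$ cells in $\mathcal T$, such that every admissible family varies by at most $\zeta$ on each cell.

Following Fu et al., move each cell's prior mass $\pi_j$ to its midpoint and replace it by $(\pi_j+\zeta/J)/(1+\zeta)$. Call the result the *grid version* of the model. Let $\mathfrak M^\circ\subset\mathfrak M_{\rm lat}$ be the set of grid versions. All their prior weights are at least $e^{-C\ell}$.

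Passing to the grid version changes the law of one episode by at most $2n\zeta$ in total variation, and that of the training sample by at most $e^{-2\ell}<1/4$. By (5), it changes the risk of any rule by $O(e^{-2\ell})$. It therefore suffices to prove upper bounds on $\mathfrak M^\circ$.

## Appendix B. Entropy of Episode Distributions

**Proposition B.1.** *Let $N\ge n^{(D+r)/2}$ and $\varepsilon=\varepsilon_{n,N}$. There is a finite set $\mathcal Q\subset\mathfrak M^\circ$ with*

$$
\log|\mathcal Q|\lessapprox\Phi_n(\varepsilon),\qquad
\sup_{P\in\mathfrak M^\circ}\min_{Q\in\mathcal Q}\mathrm{KL}(P\|Q)\lessapprox n\varepsilon^2 .
$$

*Proof.* Put $\eta=\sqrt n\,\varepsilon$. We give each model a code of length $\lessapprox\Phi_n(\varepsilon)$, such that two models with the same code have divergence $\lessapprox\eta^2$. Keeping one model per code then gives $\mathcal Q$.

**Step 1: a chain of approximations.** Let $t_j=2^{-j}n^{-1/2}$ for $0\le j\le\bar\jmath=\lceil\log_2(1/\eta)\rceil$. Fix a small constant $c_0>0$.

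The set $\mathcal F$ has sup-norm metric entropy $O(t^{-r})$ at radius $t$ (Kolmogorov and Tikhomirov, 1959). Replace the points of a net by piecewise Taylor polynomials, and add constants to restore unit mass. This gives a linear space $V_j$ and a finite set $\mathcal N_j\subset V_j$ of densities that approximate $\mathcal F$ within $c_0t_j/(2\ell)$, with

$$
\dim V_j+\log|\mathcal N_j|\lessapprox t_j^{-r}.
$$

Choose nested dyadic partitions of $\mathcal T$ such that level $j$ has $\lessapprox t_j^{-D}$ cells, and $g_\theta$ varies by at most $c_0t_j/(2\ell)$ on each. All these objects are common to the whole class.

Each model then has maps $\theta\mapsto f_j\in\mathcal N_j$, constant on level-$j$ cells, with $\|f_j-g_\theta\|_\infty\le c_0t_j/\ell$. The increment $\Delta_j=f_j-f_{j-1}$ satisfies $\|\Delta_j\|_\infty\le t_j$. It lies in the subspace $V_j'$ of functions in $V_j+V_{j-1}$ with integral zero.

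We ignore cells that contain no grid point. For each level-0 cell $S$, the code records $f_0$, and it records $\log\Pi(S)$ to precision $\eta^2$. This costs $\lessapprox n^{(D+r)/2}\le\Phi_n(\varepsilon)$. It determines the Hilbert norm

$$
\|F\|_S^2=\int|F|^2/f_0^{\otimes m}.
$$

**Step 2: expansion.** In this appendix, products of functions denote symmetrized tensor products, and $(m)_k$ is the falling factorial. Let $f$ be a density with $\|f-f_0\|_\infty\le n^{-1/2}$, and let $h_1,\dots,h_k$ have integral zero. Then

$$
\big\|(m)_k\,h_1\cdots h_k\,f^{m-k}\big\|_S\le C_k\prod_{i=1}^k\sqrt n\,\|h_i\|_\infty. \tag{6}
$$

Indeed, the function on the left is the coefficient of $z_1\cdots z_k$ in $(f+\sum_iz_ih_i)^m$. For complex $z_i$ with $|z_i|=(\sqrt n\|h_i\|_\infty)^{-1}$,

$$
\Big\|\Big(f+\sum_iz_ih_i\Big)^m\Big\|_S^2=\Big(1+\int\frac{|f-f_0+\sum_iz_ih_i|^2}{f_0}\Big)^m\le C_k^2 .
$$

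Cauchy's formula gives (6). Integrating its case $k=1$ along a segment gives $\|g_\theta^m-f_{\bar\jmath}^m\|_S\lesssim\eta$.

Interpolate the $f_j$ linearly to a path $f_v$, $v\in[0,\bar\jmath]$. Apply the identity

$$
f_v^{\,l}=f_0^{\,l}+l\int_0^v\dot f_{v'}\,f_{v'}^{\,l-1}\,dv'
$$

$\bar k=k_*+2$ times, each time to the remaining power. Splitting the integrals at the integers gives

$$
f_{\bar\jmath}^m=f_0^m+\sum_{\mathbf j}T_{\mathbf j},\qquad T_{\mathbf j}=(m)_k\,\Delta_{j_1}\cdots\Delta_{j_k}B_{\mathbf j}. \tag{7}
$$

The sum has $\lessapprox1$ terms, indexed by $1\le k\le\min\{\bar k,m\}$ and $\bar\jmath\ge j_1\ge\dots\ge j_k\ge1$. The factor $B_{\mathbf j}$ is a mixture, with fixed weights of total mass at most one, of the functions $f_v^{m-k}$ with $v\le j_k$. If $k<\bar k$, it is a multiple of $f_0^{m-k}$, and we set $j_{k+1}=\dots=j_{\bar k}=0$.

**Step 3: two descriptions of a term.** Fix $\mathbf j$. We encode $\mathbb E[T_{\mathbf j}\mid\Theta\in S]$ within $O(\eta)$ in $\|\cdot\|_S$, for every $S$. By (6),

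$$
\|T_{\mathbf j}\|_S\lesssim R:=\prod_{i\le\bar k}\sqrt n\,t_{j_i}.
$$

If $R\le\eta$, zero is a good enough approximation. Assume $R>\eta$.

*Sampling.* An average of $\lceil R^2/\eta^2\rceil$ independent copies of $T_{\mathbf j}$ has mean squared error $O(\eta^2)$, so some such average is accurate enough. Each copy is specified by $(f_0,\dots,f_{j_1})$. The total length is

$$
\lessapprox n^{D/2}(R/\eta)^2\,t_{j_1}^{-r}. \tag{8}
$$

*Coordinates.* Let $2\le i\le\min\{k+1,\bar k\}$. On each level-$j_i$ cell $S'\subset S$, record $(f_0,\dots,f_{j_i})$. This determines all factors of $T_{\mathbf j}$ other than $\Delta_{j_1},\dots,\Delta_{j_{i-1}}$. Also record the tensor

$$
\mathbb E\big[\mathbf 1\{\Theta\in S'\}\,\Delta_{j_1}\otimes\dots\otimes\Delta_{j_{i-1}}\ \big|\ \Theta\in S\big]\in V'_{j_1}\otimes\dots\otimes V'_{j_{i-1}}.
$$

Use Auerbach bases for the sup norm, so that basis functions have norm one and all coordinates lie in $[-1,1]$. There are at most $e^{C\ell}$ coordinates in total. By (6), rounding them to precision $e^{-C'\ell}$ costs at most $\eta$. The total length is

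$$
\lessapprox t_{j_i}^{-D}\prod_{l<i}t_{j_l}^{-r}. \tag{9}
$$

For $k+1<i\le\bar k$, this expression exceeds its value at $i=k+1$. So (9) is available for every $2\le i\le\bar k$.

**Step 4: the shorter description.** Let $\mathsf b$ be the logarithm of the smallest expression in (8) and (9). Put

$$
\Lambda=\tfrac12\log n,\qquad \mathsf e=\log(1/\varepsilon),\qquad x_i=\log(1/t_{j_i})\ge\Lambda,
$$

and define $y$ by $\mathsf b=rx_1+Dy$. Note that

$$
0<\log(R/\eta)=\mathsf e-x_1-\sum_{i=2}^{\bar k}(x_i-\Lambda).
$$

In particular, $x_1\le\mathsf e$.

Let $X_i=x_2+\dots+x_i$, with $X_1=0$. By (9), $y\le x_i+(r/D)X_{i-1}$. Hence $y\le x_2\le x_1$ and $X_i\ge y+(1-r/D)X_{i-1}$. If $\bar k>2$, then $1-r/D=\alpha>0$. Induction gives $X_{l+1}\ge y\sum_{j<l}\alpha^j$ for $0\le l\le k_*+1$.

By (8), $Dy\le D\Lambda+2(\mathsf e-x_1-X_{l+1}+l\Lambda)$. Therefore

$$
x_1+A_ly\le\mathsf e+(l+D/2)\Lambda,\qquad 0\le l\le k_*+1. \tag{10}
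$$

We now compare $\mathsf b$ with each term of (2).

- For $1\le l\le k_*$, we have $\nu_l(x_1+A_ly)-\mathsf b=(\nu_l-r)(x_1-y)\ge0$. So (10) bounds $e^{\mathsf b}$ by the $l$th term.
- If $r<2$, then $A_{k_*}<D/r\le A_{k_*+1}$. This follows from (4), except that for $\alpha=0$ the second inequality holds because $D/r\le1$. Average (10) at $l=k_*$ and $l=k_*+1$, giving the latter weight $\vartheta=(D/r-A_{k_*})/\alpha^{k_*}$. By (4),
$$
\mathsf b\le r\mathsf e+r(k_*+\vartheta+D/2)\Lambda=r\mathsf e+2\gamma\Lambda .
$$
- If $r\ge2$, then $\gamma=D/2$. By (10) with $l=0$,
$$
\mathsf b=2(x_1+A_0y)+(r-2)x_1\le r\mathsf e+2\gamma\Lambda .
$$

Thus $e^{\mathsf b}\le\Phi_n(\varepsilon)$. The choice of description depends only on $\mathbf j$, so the whole code has length $\lessapprox\Phi_n(\varepsilon)$.

**Step 5: divergence.** Let $P,P'$ share a code. Let $L,L'$ be the ratios to $f_0^{\otimes m}$ of their episode densities given $\Theta\in S$. In this step, expectations are under $f_0^{\otimes m}$. Steps 2 and 3 give $\mathbb E(L-L')^2\lessapprox\eta^2$.

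Both $L$ and $L'$ are averages of ratios $L_\theta=\prod_i(g_\theta/f_0)(U_i)$. Each $\log L_\theta$ has mean $O(c_0^2/\ell^2)$ and is a sum of $m$ independent terms of size $O(c_0/(\ell\sqrt n))$. For small $c_0$, Hoeffding's bounds give

$$
\Pr(L_\theta<3/4)\le e^{-8\ell},\qquad \mathbb EL_\theta^{\pm8}\le C.
$$

The moment bounds pass to $L$ and $L'$ by Jensen's inequality. If $L'<1/2$, then tasks of conditional prior mass at least $1/3$ have $L_\theta<3/4$. So $\Pr(L'<1/2)\le3e^{-8\ell}$, and Hölder's inequality gives

$$
\mathbb E\frac{(L-L')^2}{L'}\le2\,\mathbb E(L-L')^2+Ce^{-4\ell}\lessapprox\eta^2 .
$$

This bounds the KL divergence within each cell. The cell weights have divergence at most $\eta^2$. The chain rule and data processing give $\mathrm{KL}(P\|P')\lessapprox\eta^2$. ∎

## Appendix C. From Episode Distributions to Posterior Predictives

### C.1 Posterior concentration

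**Lemma C.1.** *Consider a prior on finitely many elements of $\mathcal F$, with all weights at least $\zeta/(4J)$. Let $g\in\mathcal F$ have $L^2$ distance $\mathsf d$ from its support. For every sufficiently large constant $C_1$, with $\tau=C_1\sqrt{\ell/n}$, the following holds. After $n$ or $n+1$ draws from $g$, the expected posterior mass of $\{f:\|f-g\|_2>\tau+C_1\mathsf d\}$ is at most $e^{-2\ell}$.*

*Proof.* Let $L_f$ denote the likelihood and let $f_*$ be a nearest atom. The posterior mass of an atom $f$ is at most $\min\{1,e^{C\ell}L_f/L_{f_*}\}\le e^{C\ell}(L_f/L_{f_*})^{1/4}$. By Cauchy–Schwarz,

$$
\mathbb E_g\Big(\frac{L_f}{L_{f_*}}\Big)^{1/4}\le\Big(\mathbb E_g\sqrt{L_f/L_g}\Big)^{1/2}\Big(\mathbb E_g\frac{L_g}{L_{f_*}}\Big)^{1/4}\le e^{-cn\|f-g\|_2^2+Cn\mathsf d^2}.
$$

Sum over the at most $e^{C\ell}$ atoms. ∎

### C.2 A Bernstein inequality for posterior probabilities

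For a function $F$ of independent variables, let $\mathsf D_iF$ be $F$ minus its average over the $i$th variable.

**Lemma C.2.** *Let $g$ be a density and $1\le k\le m$. Consider a prior under which every parameter has a density $g(1+h)$ with $\|h\|_{L^2(g)}\le t$ and $\|h\|_\infty\le1/(8k)$. Let $F(U_{1:m})$ be the posterior probability of a set of parameters. Then, in $L^2(g^{\otimes m})$,*

$$
\|\mathsf D_mF\|^2\le\frac{Ck^3(1+mt^2)}{m}\,\mathrm{Var}(F)+e^{-k}.
$$

*Proof.* We first show that

$$
\|\mathsf D_1\cdots\mathsf D_kF\|\le(Ck^{3/2}t)^k. \tag{11}
$$

Condition on $U_{k+1:m}$. Let $h_0,h_1,\dots$ be independent draws from the resulting posterior, and let $I$ indicate that the first draw lies in the set. For $z\in\mathbb C^k$, put

$$
L_h(z)=\prod_{i\le k}\big(1+z_ih(U_i)\big),\qquad G_j(z)=I\,L_{h_0}(z)\prod_{l=1}^j\big(1-L_{h_l}(z)\big).
$$

Since $|1-L_h(\mathbf 1)|\le1/3$, the denominator in Bayes' formula has a geometric expansion. This gives $F=\sum_{j\ge0}\mathbb E_{h_0,\dots,h_j}G_j(\mathbf 1)$.

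Fix $j$ and the draws, and let $b=\max_{l\le j}|h_l|$. On the polydisc $|z_i|\le1/(4kb(U_i))$, whose radii are at least 2, we have $|1-L_{h_l}|\le e^{1/4}-1<1/3$. Hence $|G_j|\le2\cdot3^{-j}$ there. Cauchy's estimate at each point of $[0,1]^k$ gives

$$
\Big|\sum_{S\subset[k]}(-1)^{k-|S|}G_j(\mathbf 1_S)\Big|
=\Big|\int_{[0,1]^k}\partial_1\cdots\partial_kG_j\Big|
\le2\cdot3^{-j}\prod_{i\le k}8k\,b(U_i).
$$

If $i\notin S$, then $G_j(\mathbf 1_S)$ does not depend on $U_i$. So the orthogonal projection $\mathsf D_1\cdots\mathsf D_k$ removes every term on the left except $G_j(\mathbf 1)$. Since $\|b\|_{L^2(g)}\le t\sqrt{j+1}$,

$$
\|\mathsf D_1\cdots\mathsf D_kG_j(\mathbf 1)\|\le2\cdot3^{-j}\big(8kt\sqrt{j+1}\big)^k.
$$

Minkowski's inequality and $\sum_j3^{-j}(j+1)^{k/2}\le(Ck)^{k/2}$ prove (11).

Let $W_j$ be the squared norm of the degree-$j$ part of $F$ in the orthogonal decomposition of Efron and Stein (1981). Since $F$ is symmetric,

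$$
\|\mathsf D_mF\|^2=\sum_j\frac jmW_j,\qquad
\|\mathsf D_1\cdots\mathsf D_kF\|^2=\sum_j\frac{(j)_k}{(m)_k}W_j .
$$

For $j\ge j_0\ge2k$, we have $(j)_k/(m)_k\ge(j_0/2m)^k$. Take $j_0=C'k^3(1+mt^2)$ with $C'$ large. Then (11) gives $\sum_{j\ge j_0}W_j\le e^{-k}$. The lower degrees contribute at most $(j_0/m)\mathrm{Var}(F)$ to the first sum. ∎

### C.3 Predictive error at the last position

For $P,Q\in\mathfrak M^\circ$, let $\mathsf d_Q(\theta)$ be the $L^2$ distance from the task density $g_\theta$ of $P$ to the nearest atom of $Q$.

**Proposition C.3.** *For $P,Q\in\mathfrak M^\circ$,*

$$
\Delta(P,Q)\lessapprox\frac{\mathsf h(P,Q)}{\sqrt n}+\mathbb E_P\big[\mathsf d_Q(\Theta)\mathbf 1\{\mathsf d_Q(\Theta)>2\tau\}\big]+e^{-\ell}.
$$

*Proof.* If $n\le C\ell^C$, this follows from (5). We may therefore assume $n\ge C\ell^C$ for a constant $C$ of our choice.

Let $F=Q/(P+Q)$. This is the posterior probability of the label "$Q$" when a fair coin selects which of the two priors to use. Also $\mathbb E_P(F-\frac12)^2\le\mathsf h^2(P,Q)$.

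Fix an atom $g=g_\theta$ of $P$. Restrict the combined prior to $\{f:\|f-g\|_2\le\tau\}$, and let $\widetilde F$ be the corresponding posterior probability. Then $|F-\widetilde F|$ is at most the posterior mass removed. Lemma C.1 with $\mathsf d=0$ gives $\mathbb E_g(F-\widetilde F)^2\le e^{-2\ell}$.

With $\beta'=\min\{\beta,1\}$, Hölder continuity gives $\|f-g\|_\infty\lesssim\|f-g\|_2^{2\beta'/(2\beta'+d)}$ on $\mathcal F$. Our lower bound on $n$ thus lets us apply Lemma C.2 to $\widetilde F$ with $k=\lceil2\ell\rceil$ and $t\lesssim\tau$. Returning to $F$ and averaging over $\theta$, we get

$$
\mathbb E_P\,\mathrm{Var}_{u\sim g_\Theta}F(U_{1:n},u)\lesssim\frac{\ell^4}{n}\mathsf h^2(P,Q)+e^{-2\ell}. \tag{12}
$$

Write $p,q$ for the two predictive densities and $L$ for the ratio of the marginal densities of $U_{1:n}$ under $Q$ and $P$. Then $F/(1-F)=L\,q(u)/p(u)$.

If $L\in[1/2,2]$, then $q/p$ is a Lipschitz function of $F$, with a uniform constant. Since $g_\Theta\asymp p$,

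$$
\mathrm{TV}(p,q)^2\le\mathrm{Var}_p(q/p)\lesssim\mathrm{Var}_{g_\Theta}F.
$$

By (12), this event contributes $\lesssim\ell^2\mathsf h(P,Q)/\sqrt n+e^{-\ell}$.

The event $L\notin[1/2,2]$ has probability $\lesssim\mathsf h^2(P,Q)$. On it we use $\mathrm{TV}(p,q)\le\|p-g_\Theta\|_2+\|q-g_\Theta\|_2$. By Lemma C.1, the right side is at most $2\tau+C_1\mathsf d_Q(\Theta)$ plus a nonnegative term of mean $O(e^{-2\ell})$. So this event contributes

$$
\lesssim\tau\,\mathsf h^2(P,Q)+\mathbb E_P\big[\mathsf d_Q\mathbf 1\{\mathsf d_Q>2\tau\}\big]+e^{-2\ell}.\qquad∎
$$

## Appendix D. Pretraining from Independent Episodes

In this appendix, $P\in\mathfrak M^\circ$ is the true model, $\varepsilon=\varepsilon_{n,N}$, and $\Phi=\Phi_n(\varepsilon)=Nn\varepsilon^2$. Take $\mathcal Q$ from Proposition B.1, and choose $Q^*\in\mathcal Q$ with $N\,\mathrm{KL}(P\|Q^*)\lessapprox\Phi$.

We use one standard consequence of Jensen's inequality. For any random $\widehat Q\in\mathcal Q$,

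$$
\mathbb Ee^{Y_Q}\le1\ \text{ for all }Q\in\mathcal Q\quad\Longrightarrow\quad\mathbb EY_{\widehat Q}\le\log|\mathcal Q|. \tag{13}
$$

### D.1 Proof of the upper bound in Theorem 3.1

**Proposition D.1.** *Suppose an estimator $\widehat Q\in\mathcal Q$ satisfies*

$$
\mathbb E\sum_{e=1}^N\log\frac{P}{\widehat Q}\big(U^{(e)}_{1:m}\big)\lessapprox\Phi. \tag{14}
$$

*Then $\mathbb E\,\Delta(P,\widehat Q)\lessapprox\varepsilon$.*

The maximum likelihood estimator over $\mathcal Q$ satisfies (14), by comparison with $Q^*$. With Appendix A.2, the proposition therefore proves the upper bound in Theorem 3.1.

*Proof.* Let $\bar{\mathsf d}_Q=\mathsf d_Q\mathbf 1\{\mathsf d_Q>\tau\}$. For an atom $\theta$ of $P$, we have $P\ge e^{-C\ell}g_\theta^{\otimes m}$. Also $\sqrt Q\le\sum_f\sqrt{f^{\otimes m}}$, summed over the atoms of $Q$. Hence, for some $c_1>0$,

$$
\mathbb E_{g_\theta}\sqrt{Q/P}\le\exp\big(C\ell-2c_1n\,\mathsf d_Q(\theta)^2\big).
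$$

Put $\varphi_Q=\frac12\log(Q/P)+c_1n\,\bar{\mathsf d}_Q(\Theta)^2$. If $C_1$ is large, tasks with $\mathsf d_Q>\tau$ contribute at most $1/N$ to $\mathbb Ee^{\varphi_Q}$. The other tasks contribute at most $\mathbb E_P\sqrt{Q/P}=1-\mathsf h^2(P,Q)/2$.

So (13) applies to $Y_Q=\sum_e\varphi_Q^{(e)}+N\mathsf h^2(P,Q)/2-1$. Together with (14), it gives

$$
\mathbb E\,\mathsf h^2(P,\widehat Q)\lessapprox n\varepsilon^2,\qquad
\mathbb E\int\bar{\mathsf d}_{\widehat Q}^{\,2}\,d\Pi_N\lessapprox\varepsilon^2, \tag{15}
$$

where $\Pi_N$ is the empirical law of the training tasks.

It remains to pass from $\Pi_N$ to $\Pi$. For each $t=2^j\tau\le L_\beta$ with $j\ge1$, partition $\mathcal T$ into $O(t^{-D})$ cells on which $g_\theta$ varies by at most $t/2$. By Chernoff's bound, with probability at least $1-e^{-\ell}$, every cell $S$ of every such partition satisfies $\Pi(S)\le2\Pi_N(S)+C\ell/N$.

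A cell that meets $\{\mathsf d_Q>t\}$ lies inside $\{\mathsf d_Q>t/2\}$. On this event, for all $Q$,

$$
\Pi(\mathsf d_Q>t)\le2\Pi_N(\mathsf d_Q>t/2)+C\ell\,t^{-D}/N .
$$

Multiply by $t$ and sum over $j$. Since $D\ge1$,

$$
\int\mathsf d_Q\mathbf 1\{\mathsf d_Q>2\tau\}\,d\Pi\lessapprox\int\bar{\mathsf d}_Q\,d\Pi_N+\frac{n^{(D-1)/2}}{N}.
$$

As $\Phi\ge n^{D/2}$, the last term is at most $\sqrt n\,\varepsilon^2\le\varepsilon$. Proposition C.3, (15) and Cauchy–Schwarz complete the proof. ∎

### D.2 Attaining the rate by denoising

This subsection alone relies on results of Fu et al. (2026), and bracketed references are to that paper. Use their parameter choices [Appendix G.6] at accuracy $\zeta$, with the grid and prior floor of our Appendix A.2. Then $A_{t_0,T}\lesssim\ell$, $e^{-T}\lesssim\zeta$, and the output and label clipping radii are $O(\sqrt\ell)$. Write $q_t$ for the law of $e^{-t}Z+\sigma_t\xi$ with $Z\sim q$. We need three facts.

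**(F1) Representation** [Appendix E.2.4; Lemmas D.1, E.5, G.7; Proposition E.7]. Each $Q\in\mathfrak M^\circ$ has a DiT $s_Q$, of size polynomial in $(n,\zeta^{-1})$, with $\|\sigma_ts_Q\|_2\lesssim\sqrt\ell$. For every prompt $h$, with $q=Q(\cdot\mid h)$,

$$
\int_{t_0}^T\|s_Q(\cdot,t,h)-\nabla\log q_t\|^2_{L^2(q_t)}\,dt\lesssim\zeta^2 .
$$

The bound holds prompt by prompt because their network error is uniform over prompts, and their truncation and clipping bounds use only that $q$ is supported on the cube.

On a prefix of length $i\le n$, we use the same weights, mask the absent examples, and replace their fixed multiplier $n$ of the pooled log likelihoods by $i$. Their bound on the logit error only decreases, so (F1) holds for all prefixes.

**(F2) Denoising** [Propositions C.1, F.1; proof of Proposition D.4; Lemma G.1]. If the clean example has density $p$, the regression function of the clipped label differs from $\sigma_t\nabla\log p_t$ by $O(\zeta^2)$ in $A_{t_0,T}$-weighted mean square. For $p,q\in\mathcal F$, we have $\mathrm{TV}(p_{t_0},p)\le\zeta$ and

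$$
\int_{t_0}^T\|\nabla\log p_t-\nabla\log q_t\|^2_{L^2(p_t)}\,dt=\mathrm{KL}(p_{t_0}\|q_{t_0})-\mathrm{KL}(p_T\|q_T).
$$

**(F3) Sampling** [Corollary G.6, applied to a single task]. Suppose a density of bounded Hölder norm has a score estimate with integrated squared error $O(\zeta^2)$. Their sampler with $M\ge C\ell$ steps then has total variation error $O(\zeta+\ell/\sqrt M)$.

For input–output prompts, we evaluate (1) with the sample-only network of dimension $d$, which denoises complete examples. We generate with the input–output network of the selected $Q$.

**Theorem D.2 (Formal version of Theorem 3.2).** *Let $n\ge2$ and $N\ge n^{(D+r)/2}$. Let $\widehat Q$ minimize $\widehat{\mathcal L}(s_Q)$ over $Q\in\mathcal Q$ to within $\varepsilon_{n,N}^2$. Let $\widehat P$ be the output law of the sampler run with $s_{\widehat Q}$ and $M\ge C\ell^2\varepsilon_{n,N}^{-2}$ steps. Then*

$$
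\sup_{\mathcal M\in\mathfrak M_{\rm lat}}\mathbb E_{\rm train}\,\mathcal L_{\mathcal M}(\widehat P)\lessapprox\varepsilon_{n,N}.
$$

*Proof.* By (F1) and (F3), $\widehat P$ is within $O(\varepsilon)$ of the posterior predictive of $\widehat Q$ at every prompt. It therefore suffices to verify (14).

Reveal the $Nm$ examples in order, with their diffusion variables but without task labels. Sums below run over these positions. At a given position, let $p,q$ be the predictive densities under $P,Q$, and put $K_Q=\mathrm{KL}(p\|q)$.

Let $X_Q$ be $A_{t_0,T}$ times the squared loss of $s_Q$ at this position, minus the same quantity for the clipped regression function. Let $\mu_Q$ be its conditional mean given the past.

Convexity gives $\mathrm{KL}(p_T\|q_T)\lesssim\zeta^2$. Data processing and the triangle inequality for $\mathsf h$ give

$$
\mathrm{KL}(p_{t_0}\|q_{t_0})\le K_Q\lesssim\mathsf h^2(p,q)\lesssim\mathrm{KL}(p_{t_0}\|q_{t_0})+\zeta .
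$$

Since $p_t\lesssim q_t$, facts (F1) and (F2) now yield $\mu_Q+\zeta\asymp K_Q+\zeta$.

Factoring the difference of squares gives $|X_Q|\le b$ and $\mathbb E[X_Q^2\mid\text{past}]\le b\mu_Q$, with $b=C\ell^2$. Hence $\mathbb E[e^{-X_Q/2b}\mid\text{past}]\le e^{-\mu_Q/4b}$. Apply (13) to $\sum(\mu_Q-2X_Q)/4b$ and use approximate minimality:

$$
\mathbb E\sum\mu_{\widehat Q}\le2\,\mathbb E\sum\mu_{Q^*}+2Nm\varepsilon^2+4b\log|\mathcal Q| .
$$

The chain rule gives $\mathbb E\sum K_{Q^*}=N\,\mathrm{KL}(P\|Q^*)$, and $Nm\zeta\le1$. Therefore $\mathbb E\sum K_{\widehat Q}\lessapprox\Phi$.

Finally, $\mathbb E[(p/q)(U)\mid\text{past}]=1+\chi^2(p\|q)\le e^{CK_Q}$. Applying (13) to $\sum_e\log(P/Q)(U^{(e)}_{1:m})-C\sum K_Q$ proves (14). ∎

## Appendix E. Lower Bound via a Branching Task Family

**Proposition E.1.** *For $n\ge2$ and $\varepsilon\le n^{-1/2}$, there are models $(\mathcal M_\omega)_{\omega\in\Omega}$ in $\mathfrak M_{\rm lat}$ with $\log|\Omega|\gtrsim\Phi_n(\varepsilon)/\log^D(en)$, such that every generator $\widehat P$ satisfies*

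$$
\mathcal L_{\mathcal M_\omega}(\widehat P)+\mathcal L_{\mathcal M_{\omega'}}(\widehat P)\gtrsim\varepsilon\qquad(\omega\ne\omega').
$$

We prove this in Appendices E.1 and E.2. We first fix a small constant $\kappa>0$ and then a large constant $n_0$. Until the last step, we assume $n\ge n_0$, and hidden constants do not depend on $\kappa$. Take $(k,\delta,\rho)$ from Lemma A.1.

### E.1 Construction

**Bumps.** Cut $[0,1]^d$ along its first coordinate into $k+2$ equal slabs, indexed by $0,1,\dots,k,\star$. Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ with $|\psi|\le1$ that is odd under reflection of the last coordinate.

For $w\ge1$, place $w$ disjoint cubes of side $w^{-1/d}/(2k+4)$ in a slab, carrying rescaled copies $\psi_1,\dots,\psi_w$ of $\psi$. For $x\in\{\pm1\}^w$, let $\Psi_x=\sum_bx_b\psi_b$. Then

$$
\|\Psi_x\|_{C^\beta}\lesssim w^{1/r},\qquad \int\Psi_x\Psi_{x'}=c_\psi\frac{\langle x,x'\rangle}{w},\qquad\|\psi_b\|_1\asymp\frac1w .
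$$

These functions integrate to zero in the last coordinate. In the input–output format, the inputs below are therefore uniform under every task.

We use the Varshamov–Gilbert bound: $\{\pm1\}^w$ contains at least $e^{w/8}$ points at mutual Hamming distance at least $w/4$.

**Slab 0 carries a label.** Put $\delta_0=\log n/\sqrt n$ and $K=\lceil\delta_0^{-D}\rceil$. Using $O(\log n)$ bumps, choose patterns $\chi_1,\dots,\chi_K$ with mutual $L^2$ distances $\gtrsim1$.

**Slabs $1,\dots,k$ carry the branches.** Put $\delta_i=\delta^{\alpha^{k-i}}$. Let $w_1$ be the largest power of two not exceeding $(\sqrt n\,\delta_1)^{-D}$. For $i\ge2$, let $w_i$ be the largest power of two not exceeding $\delta_i^{-r}$.

The range of $\delta$ gives $\delta_1\le n^{-1/2}\le\delta_1^\alpha$. Together with $\alpha D+r=D$ and $\alpha^k>r/2$, this yields

$$
1\le w_i\le\delta_i^{-r}\le n^{r/(2\alpha^k)}\le n,\qquad w_1\cdots w_i\asymp(\sqrt n\,\delta_i)^{-D}. \tag{16}
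$$

The rows of a Hadamard matrix give orthogonal patterns $\phi_{i,1},\dots,\phi_{i,w_i}$ on $w_i$ bumps in slab $i$. Let $W=\prod_iw_i$ be the number of index vectors $a=(a_1,\dots,a_k)$.

**Slab $\star$ carries the unknowns.** Use $w_\star=\lceil\rho^{-r}\rceil$ bumps. Let $\Omega$ be a Varshamov–Gilbert set of sign arrays $\omega=(\omega_{v,a,b})$, indexed by labels $v$, index vectors $a$ and bumps $b$. Then

$$
\log|\Omega|\ge KWw_\star/8\gtrsim\delta^{-D}\rho^{-r}/\log^Dn .
$$

Under $\mathcal M_\omega$, the task $(v,a,\sigma)$ is uniform, with $\sigma\in\{\pm1\}^k$. Its density is

$$
1+\kappa\Big(\delta_0\chi_v+\sum_{i=1}^k\sigma_i\delta_i\phi_{i,a_i}+\rho\,\sigma_1\cdots\sigma_k\,\Psi_{\omega_{v,a,\cdot}}\Big). \tag{17}
$$

**The models are admissible.** View the tasks as leaves of a tree that branches by $v$ at level 0 and by $(a_i,\sigma_i)$ at level $i$. By (16), level $i$ has $O(\delta_i^{-D})$ nodes. We can therefore give the level-$i$ nodes disjoint cubes in $\mathcal T$ of side $\gtrsim\delta_i^{1/\beta_\theta}$, each inside the concentric half-size cube of its parent.

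Each summand in the parentheses of (17) belongs to one node, the last one to a leaf. Multiply it by a $[0,1]$-valued cutoff in $\theta$ that is supported on the node's cube, equals one on the half-size cube, and has Lipschitz constant $O(\delta_i^{-1/\beta_\theta})$. Let $g_\theta$ be one plus $\kappa$ times the sum over all nodes. Then $\|g_\theta-1\|_{C^\beta}\lesssim\kappa$ and

$$
\|g_\theta-g_{\theta'}\|_\infty\lesssim\kappa\sum_{i=0}^k\delta_i\min\big\{1,\delta_i^{-1/\beta_\theta}\|\theta-\theta'\|_2\big\}\lesssim\kappa\|\theta-\theta'\|_2^{\beta_\theta}.
$$

Assumption 3.1 holds for small $\kappa$. The uniform prior on the centers of the leaf cubes gives (17).

### E.2 Separation of the posterior predictives

**Reduction to one coefficient.** Let $G_v=(1+\kappa\delta_0\chi_v)^{\otimes n}$. Write the density of the context $\mathbf u=U_{1:n}$ under $\mathcal M_\omega$ as $K^{-1}\sum_vB_{\omega,v}G_v$, where $B_{\omega,v}G_v$ is its density given the label $v$.

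On the cube of bump $b$ in slab $\star$, the predictive density is $1+\kappa\rho\,\mu_{\omega,b}(\mathbf u)\psi_b$. Here $\mu_{\omega,b}$ is the posterior mean of $\sigma_1\cdots\sigma_k\omega_{v,a,b}$. Integrate the triangle inequality against the minimum of the two context densities. In both prompt formats, the sum of the two losses is

$$
\gtrsim\frac{\kappa\rho}{Kw_\star}\sum_{v,b}\mathbb E_{G_v}\Big[\min\{B_{\omega,v},B_{\omega',v}\}\,|\mu_{\omega,b}-\mu_{\omega',b}|\Big]. \tag{18}
$$

For at least one eighth of the pairs $(v,b)$, the vectors $\omega_{v,\cdot,b}$ and $\omega'_{v,\cdot,b}$ differ in at least $W/8$ places. Fix such a pair. We show that its expectation in (18) is $\gtrsim\bar\lambda$, where

$$
\bar\lambda=W^{-1/2}\prod_{i=1}^k\kappa\sqrt n\,\delta_i\asymp\kappa^k\lambda_k(\delta),\qquad\bar\lambda\le1 .
$$

All probabilities below are under $G_v$.

**The label is identified.** For $v'\ne v$, the density $B_{\omega,v'}G_{v'}$ is a mixture of $2^kW$ product densities. Each has Hellinger affinity at most $e^{-c\kappa^2\log^2n}$ with $G_v$. For fixed $\kappa$, the numbers $K$, $W$ and $1/\bar\lambda$ are at most polynomial in $n$. Markov's inequality applied to square roots gives

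$$
\sum_{v'\ne v}B_{\omega,v'}G_{v'}/G_v\le\kappa\bar\lambda
$$

with probability tending to one as $n\to\infty$, uniformly in $\omega$, $v$ and $\varepsilon$. Let $\bar\mu_\omega$ be the posterior mean that defines $\mu_{\omega,b}$, conditioned also on the label being $v$. On this event,

$$
B_{\omega,v}\ge\tfrac12\quad\Longrightarrow\quad|\mu_{\omega,b}-\bar\mu_\omega|\le4\kappa\bar\lambda. \tag{19}
$$

**Expansion given the label.** Condition on the slab containing each example. With probability tending to one, every slab count $n_i$ is at least $n/(2k+4)$, and we assume this. Outside slab 0, the examples are independent and uniform on their slabs. Norms below refer to this conditional law.

For a mean-zero function $f$ on slab $i$, let $e_l(f)$ be the $l$th elementary symmetric polynomial in its values at the examples. With the normalized inner product on the slab,

$$
\mathbb E[e_l(f)e_{l'}(f')]=\mathbf 1\{l=l'\}\binom{n_i}{l}\langle f,f'\rangle^l. \tag{20}
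$$

For $f=\kappa\delta_i\phi_{i,a_i}$, let $E_{i,a}$ and $O_{i,a}$ be the sums of $e_l(f)$ over even and odd $l$, and let $S_{i,a}=e_1(f)$. Define $E_{\star,a}$ and $O_{\star,a}$ in the same way from $f=\kappa\rho\Psi_{\omega_{v,a,\cdot}}$. Since $\sqrt n\,\delta_i\le1$ and $\sqrt n\,\rho\le1$, (20) gives

$$
\|S_{i,a}\|_2\asymp\kappa\sqrt n\,\delta_i,\qquad\|O_{i,a}-S_{i,a}\|_2\lesssim\kappa\|S_{i,a}\|_2,
$$

$$
\|E_{i,a}-1\|_2+\|E_{\star,a}-1\|_2+\|O_{\star,a}\|_2\lesssim\kappa .
$$

If $k=0$, then $\bar\lambda=1$ and $|\bar\mu_\omega-\bar\mu_{\omega'}|=2$, while $B_{\omega,v}$ and $B_{\omega',v}$ are within $O(\kappa)$ of one in $L^2$. The required bound follows from (19).

Now let $k\ge1$. Write $\mathbf E_a,\mathbf O_a,\mathbf S_a$ for the products over $1\le i\le k$. The likelihood ratio of task $(v,a,\sigma)$ to $G_v$ is

$$
(E_{\star,a}+\sigma_1\cdots\sigma_kO_{\star,a})\prod_{i=1}^k(E_{i,a}+\sigma_iO_{i,a}).
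$$

Averaging over $\sigma$ and $a$ gives $B_{\omega,v}=B^++B^-$ and $\bar\mu_\omega=(V^++V^-)/(B^++B^-)$, where

$$
\begin{aligned}
B^+&=\tfrac1W\textstyle\sum_a\mathbf E_aE_{\star,a},&\qquad B^-&=\tfrac1W\textstyle\sum_a\mathbf O_aO_{\star,a},\\
V^+&=\tfrac1W\textstyle\sum_a\omega_{v,a,b}\mathbf E_aO_{\star,a},& V^-&=\tfrac1W\textstyle\sum_a\omega_{v,a,b}\mathbf O_aE_{\star,a}.
\end{aligned}
$$

Put $X_\omega=W^{-1}\sum_a\omega_{v,a,b}\mathbf S_a$. In each of $B^-$, $X_\omega$ and $V^--X_\omega$, the summands are orthogonal. Indeed, distinct $a,a'$ differ in some slab, (20) applies in that slab, and the slabs are independent. Using the triangle inequality for $B^+$ and $V^+$, we obtain

$$
\|B^+-1\|_2+\|V^+\|_2\lesssim\kappa,\qquad\|B^-\|_2+\|V^--X_\omega\|_2\lesssim\kappa\bar\lambda,\qquad\|X_\omega\|_2\lesssim\bar\lambda. \tag{21}
$$

**A reflection isolates the interaction of order $k$.** The term $V^+$ can be much larger than $X_\omega$, so we remove it by symmetry. Let $\mathbf u^\dagger$ be obtained by reflecting the last coordinate of every example in a bump cube of slab 1, within that cube. This map preserves $G_v$. It fixes $B^+,V^+$ and changes the signs of $B^-,V^-$. Therefore

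$$
\bar\mu_\omega(\mathbf u)-\bar\mu_\omega(\mathbf u^\dagger)=\frac{2(V^-B^+-V^+B^-)}{(B^+)^2-(B^-)^2}.
$$

By Chebyshev's inequality, outside an event of probability $O(\sqrt\kappa)$, each variable in (21) is at most $\kappa^{-1/4}$ times its norm bound. Then $B_{\omega,v}\ge1/2$ at both $\mathbf u$ and $\mathbf u^\dagger$, and

$$
\bar\mu_\omega(\mathbf u)-\bar\mu_\omega(\mathbf u^\dagger)=2X_\omega+O(\sqrt\kappa\,\bar\lambda). \tag{22}
$$

The same holds for $\omega'$.

**Anti-concentration.** Let $X=X_\omega-X_{\omega'}$. By orthogonality and our choice of $(v,b)$, we have $\|X\|_2\gtrsim\bar\lambda$.

If $f$ is in the span of $\phi_{i,1},\dots,\phi_{i,w_i}$, then Cauchy–Schwarz and (16) give $\|f\|_\infty^2\lesssim w_i\|f\|_2^2\lesssim n_i\|f\|_2^2$. Hence

$$
\mathbb E\,e_1(f)^4\le n_i\|f\|_\infty^2\|f\|_2^2+3n_i^2\|f\|_2^4\lesssim\big(\mathbb E\,e_1(f)^2\big)^2 .
$$

Given the other slabs, $X$ has the form $e_1(f)$ in slab $i$. Apply this bound one slab at a time, using Minkowski's inequality to exchange the norms. This gives $\|X\|_4\lesssim\|X\|_2$. By the Paley–Zygmund inequality, $\Pr(|X|\ge c\bar\lambda)\ge c$, with $c$ independent of $\kappa$.

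Choose $\kappa$ small and then $n_0$ large. With probability at least $c/2$, we have $|X|\ge c\bar\lambda$, (22) holds for both models, and (19) applies to both models at both $\mathbf u$ and $\mathbf u^\dagger$. The integrand in (18) is then $\gtrsim\bar\lambda$ at one of these two points. Since the reflection preserves $G_v$, its expectation is $\gtrsim\bar\lambda$.

With $\kappa$ now fixed, (18) is $\gtrsim\rho\lambda_k(\delta)=\varepsilon$.

**Bounded prompt lengths.** For $n<n_0$, use $k=0$, a single label with $\chi_1=0$, and $\rho=\varepsilon$. Each model has one task, its context density is at least $\underline p^{\,n_0}$, and distinct models have predictive densities at distance $\gtrsim\varepsilon$. Also $\log|\Omega|\gtrsim\varepsilon^{-r}\gtrsim\Phi_n(\varepsilon)$. This completes the proof of Proposition E.1. ∎

### E.3 Proof of the lower bound in Theorem 3.1

Apply Proposition E.1 with $\varepsilon=\varepsilon_{n,N}/\Gamma$, for a factor $\Gamma\ge1$ chosen below. Let $\omega$ be uniform on $\Omega$, and first draw the training sample from the grid version $P^\circ_\omega$ of $\mathcal M_\omega$.

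As in Yang and Barron (1999), compare with the reference law $|\mathcal Q|^{-1}\sum_{Q\in\mathcal Q}Q^{\otimes N}$. Proposition B.1 bounds the mutual information by

$$
I(\omega;\text{sample})\le\log|\mathcal Q|+N\max_\omega\min_{Q\in\mathcal Q}\mathrm{KL}(P^\circ_\omega\|Q)\lessapprox\Phi_n(\varepsilon_{n,N}).
$$

Lemma A.1 and Proposition E.1 give $\log|\Omega|\gtrsim\Gamma^r\Phi_n(\varepsilon_{n,N})/\ell^D$. With $\Gamma=C\ell^C$ and $C$ large, Fano's inequality shows that every test of $\omega$ errs with probability at least $1/2$. By Appendix A.2, it errs with probability at least $1/4$ under the original models.

Given a learning rule $\widehat P$, consider the test that selects a minimizer of $\omega'\mapsto\mathcal L_{\mathcal M_{\omega'}}(\widehat P)$. Whenever it errs, Proposition E.1 gives $\mathcal L_{\mathcal M_\omega}(\widehat P)\gtrsim\varepsilon$. Hence

$$
\mathcal R^{\rm pp}_{n,N}\gtrsim\ell^{-C}\varepsilon_{n,N}.\qquad∎
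$$
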